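# An Inscribed-Ellipsoid Proximal Algorithm for Convex Signal Reconstruction: Faster Than $k^{-2}$ When Singular Values Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\ell(\Phi x)+r(x)$, where $\Phi$ is a sensing matrix, $\ell$ is a convex negative log-likelihood with Lipschitz gradient, and $r$ is any closed convex regularizer, such as total variation plus a convex-set constraint. Accelerated proximal-gradient methods guarantee an error of $O(k^{-2})$, with a constant set by the largest singular value of $\Phi$. We give a deterministic algorithm whose guarantee depends on all the singular values. An iteration uses four products with $\Phi$ or $\Phi^T$, one possibly inexact Euclidean proximal mapping of each of $r$ and $\ell$, and two auxiliary convex programs whose sizes depend only on the iteration count. If the singular values are $O(j^{-a})$ and a bound on the distance to a minimizer is given, the algorithm reaches accuracy $\epsilon$ in $O(\epsilon^{-1/(2+2a)})$ iterations in all dimensions. This is the rate $k^{-2-2a}$ known for conjugate gradients on least squares. For planar tomography it is $k^{-5/2}$. We also prove lower bounds for deterministic methods that know $\Phi$ and make $k$ proximal calls, provided that $\dim\ker\Phi\ge2k+2$. They show that the exponent is optimal and that, for every such $\Phi$ and the Gaussian model, our worst-case iteration count is within a factor $O(\log^2k)$ of the best possible. All results count oracle calls rather than running time.

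## I. Introduction

A signal observed through few or noisy measurements can often be recovered by using what is known about it in advance, for example that it is nonnegative and has a sparse gradient. For a sensing matrix $\Phi\in\mathbb R^{N\times p}$, this leads to minimizing
$$f(x)=\ell(\Phi x)+r(x),\tag{1}$$
where $\ell$ is a negative log-likelihood (NLL) and $r$ is a regularizer. Throughout, $\ell$ and $r$ are proper, closed and convex, and $\Phi\neq0$. We denote the singular values of $\Phi$ by $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros.

Gu and Dogandžić [1] consider (1) with $r$ equal to a total-variation (TV) or analysis $\ell_1$ penalty plus the indicator of a convex set. The proximal mapping
$$\operatorname{prox}_{\beta r}(q)=\arg\min_x\ \tfrac12\|x-q\|^2+\beta r(x)$$
then requires an inner iteration, so proximal calls and products with $\Phi$ are both expensive. Their projected Nesterov's proximal-gradient (PNPG) method has the $O(k^{-2})$ rate of Nesterov's method and FISTA [2], [3]. It also lets the step size grow, in part because the curvature of the NLL differs from one update direction to another, and their experiments show a clear benefit. For a smooth NLL, however, the resulting worst-case bound is still of order $\sigma_1^2/k^2$. This raises the question that we answer here: *how fast can (1) be solved when only a few directions have large curvature?*

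The standard bounds do not address it. Accelerated and primal-dual methods [2]–[4] have guarantees in terms of $\sigma_1$, and the matching lower bounds [5], [6] use matrices with on the order of $k$ singular values comparable to $\sigma_1$. Imaging operators have decaying singular values. For least squares with $r=0$ and $\sigma_j=O(j^{-a})$, conjugate gradients attain $O(k^{-2-2a})$ [7], [8, Ch. 7], but the proof uses residual polynomials and needs linearity. Spectral decay has also been exploited for objectives with a Lipschitz Hessian [9], and a related mismatch between the geometries of the objective and the domain is studied in [10]. Quasi-Newton splitting uses proximal mappings in a modified metric, each of which takes a root-finding loop over Euclidean ones [11]. Cutting-plane methods solve problems with low-rank coupling [12], and they have been nested with gradient methods [13] or combined with them to obtain the better of the two rates [14].

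We show that large and small singular values can be paid for *additively*. Define
$$H(\tau)=\sum_{j\ge1}\ln_+\frac{\sigma_j}{\tau},\qquad K(\delta)=\min_{\tau>0}\Big\{\frac{\tau}{\delta}+H(\tau)\Big\},\tag{2}$$
where $\ln_+t=\ln\max(1,t)$. In $K(\delta)$, each singular value above the threshold $\tau$ costs a logarithm, and all the others together cost $\tau/\delta$. The choice $\tau=\sigma_1$ gives the classical count $\sigma_1/\delta$. Our results are as follows.

1. For arbitrary $\ell$ and $r$, a primal-dual gap of $\epsilon$ over balls of radii $R$ and $\rho$ is reached in $O(1+K(\epsilon/(R\rho)))$ iterations, without any knowledge of the spectrum (Theorem 1).
2. If $\nabla\ell$ is Lipschitz and $\sigma_j=O(j^{-a})$, an objective error of $\epsilon$ is reached in $O(\epsilon^{-1/(2+2a)})$ iterations (Theorem 2). The method needs bounds on the Lipschitz constant, on $\sigma_1$, and on the distance to a minimizer. No sparsity, nondegeneracy or growth condition is assumed.
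3. If $\dim\ker\Phi\ge2k+2$, deterministic methods with $k$ proximal calls cannot improve this exponent in the worst case over $r$. For an arbitrary spectrum and the Gaussian model, they can save at most a factor $O(\log^2k)$ (Theorem 3 and Corollary 1).

To our knowledge, the conjugate-gradient exponent has not previously been attained for general convex regularizers with the proximal calls counted.

Several ingredients are borrowed. The separating hyperplanes are those of projection-contraction methods [15], [16]. The query points come from a regularized form of the inscribed-ellipsoid method [17], whose objective is that of Gaussian margin machines [18]. Comparison with a narrower Gaussian is a device from Bayesian online learning [19], and the output is formed from an accuracy certificate [20]. What we add is a dimension-free progress bound for the regularized ellipsoids, and the fact that it allows proximal-gradient steps of size set by $1/\tau$ instead of $1/\sigma_1$.

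We write $\|g\|_\Sigma=(g^T\Sigma g)^{1/2}$ and use an asterisk for convex conjugates. Inexact proximal mappings are modeled as in [1], [21], with a rescaled tolerance.

**Definition 1.** We write $w\approx_\eta\operatorname{prox}_{\beta G}(q)$ if
$$G(z)\ge G(w)+\tfrac1\beta\langle q-w,\,z-w\rangle-\eta\qquad\text{for all }z.$$

Section II lists the measurement models, Section III gives the algorithm, and Section IV states the upper and lower bounds. Section V applies them to imaging operators, and Section VI concludes.

## II. Probabilistic Measurement Models

Our bounds on the objective error use the following assumption.

**(A)** The function $\ell$ is differentiable on $\mathbb R^N$ with $L$-Lipschitz gradient, and $f$ has a minimizer $x^\star$ with $\|x^\star-x_0\|\le R$. The point $x_0$ and the numbers $L,R>0$ are known.

We set $f^\star=f(x^\star)$. In the models below $\ell$ is separable, so its proximal mapping consists of $N$ scalar problems. That of $\ell^*$ follows from Moreau's identity.

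### A. Poisson Generalized Linear Model

Let $\Phi$ have nonnegative entries, let $\operatorname{dom}r\subseteq\mathbb R_+^p$, and let $y_n\ge0$ be the counts. Up to constants, the $n$th summand of $\ell$ at $t\ge0$ is

- $t-y_n\ln(t+b_n)$ for the identity link with background $b_n>0$;
- $I_0e^{-t}+y_nt$ for the log link with incident energy $I_0$.

Continuing each summand along its tangent for $t<0$ does not change $f$. The gradient is then Lipschitz with constant $\max_ny_n/b_n^2$ or $I_0$, respectively. The identity link with zero background is covered by Theorem 1 but not by Theorem 2.

### B. Linear Model with Gaussian Noise

Here $\ell(q)=\frac12\|q-y\|^2$ and $L=1$. Our lower bounds use this model.

## III. Reconstruction Algorithm

We work with the Lagrangian
$$\Lambda(x,v)=r(x)+\langle\Phi x,v\rangle-\ell^*(v),$$
which satisfies $f(x)=\sup_v\Lambda(x,v)$ on $\operatorname{dom}r$. Given an anchor $(x_0,v_0)$, radii $R,\rho>0$, and a tolerance $\epsilon>0$, the basic routine finds $\hat x\in\operatorname{dom}r$ and $\hat v\in\operatorname{dom}\ell^*$ such that
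$$\Lambda(\hat x,v)-\Lambda(x,\hat v)\le\epsilon\quad\text{whenever }\|x-x_0\|\le R,\ \|v-v_0\|\le\rho.\tag{3}$$

Introduce the scaled variable $w=(x/R,\,v/\rho)$, with anchor $w_0$, and put
$$G(w)=r(x)+\ell^*(v),\qquad S=R\rho\begin{bmatrix}0&\Phi^T\\-\Phi&0\end{bmatrix}.$$
The matrix $S$ is skew-symmetric. For $z=(x'/R,\,v'/\rho)$ and $w\in\operatorname{dom}G$,
$$\Gamma(w,z):=\Lambda(x,v')-\Lambda(x',v)=G(w)-G(z)+\langle Sw,\,w-z\rangle .$$
This is convex in $w$ because $\langle Sw,w\rangle=0$. For (3), it suffices that $\Gamma(\hat w,z)\le\epsilon$ on the ball $\mathcal B=\{z:\|z-w_0\|^2\le2\}$.

The algorithm consists of *runs*. A run with iteration budget $n$ uses the step size and length scale
$$\beta=\frac{20}{n\epsilon},\qquad s=\sqrt{\beta\epsilon}=\sqrt{20/n}.\tag{4}$$
Its $i$th iteration selects a query point $\bar w^{(i)}$ as described in Section III-A and computes
$$w^{(i)}\approx_{\epsilon/2}\operatorname{prox}_{\beta G}\big(\bar w^{(i)}-\beta S\bar w^{(i)}\big),\tag{5a}$$
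$$d^{(i)}=\bar w^{(i)}-w^{(i)},\qquad g^{(i)}=(I-\beta S)\,d^{(i)}.\tag{5b}$$
In the original variables, (5a) is the pair of steps
$$\operatorname{prox}_{\beta R^2r}(\bar x-\beta R^2\Phi^T\bar v),\qquad \operatorname{prox}_{\beta\rho^2\ell^*}(\bar v+\beta\rho^2\Phi\bar x),$$
with tolerances that add up to $\epsilon/2$. One iteration therefore takes these two proximal calls, two products with $\Phi$, and two products with $\Phi^T$.

> **Algorithm 1: Inscribed-ellipsoid proximal iteration**
>
> **Input:** $x_0,v_0,R,\rho,\epsilon$.
>
> For $n=1,2,4,\dots$, discard all stored iterates, set $\beta$ and $s$ by (4), and do the following for $i=1,\dots,n$:
>
> 1. Obtain $\bar w^{(i)}$ from the program $P_{i-1}$ in (8).
> 2. Compute $w^{(i)}$, $d^{(i)}$ and $g^{(i)}$ by (5).
> 3. If the criterion (9) holds with weights $\lambda$, return $\hat w=\sum_j\lambda_jw^{(j)}$.

The next lemma holds for every step size. No majorization condition is needed.

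**Lemma 1.** For all $z$,
$$\Gamma(w^{(i)},z)\le\tfrac1\beta\langle g^{(i)},\,w^{(i)}-z\rangle+\tfrac\epsilon2,\tag{6}$$
$$\langle g^{(i)},\,w^{(i)}-z\rangle=\langle g^{(i)},\,\bar w^{(i)}-z\rangle-\|d^{(i)}\|^2.\tag{7}$$

*Proof.* Drop the superscripts. Definition 1 gives
$$G(w)-G(z)\le\langle d/\beta-S\bar w,\,w-z\rangle+\epsilon/2.$$
Adding $\langle Sw,w-z\rangle$ yields (6). Skew-symmetry gives $\langle g,d\rangle=\|d\|^2$, which is (7). ∎

### A. Selection of the Query Point

For a center $c$ and a positive definite matrix $\Sigma$, let
$$J(c,\Sigma)=\frac{\|c-w_0\|^2}{2s^2}+\frac12\operatorname{tr}(\Sigma-I)-\frac12\ln\det\Sigma .$$
This is the Kullback–Leibler divergence of $\mathcal N(c,s^2\Sigma)$ from $\mathcal N(w_0,s^2I)$. The program $P_i$ is
$$\min\ J(c,\Sigma)\quad\text{subject to}\quad\langle g^{(j)},\,c-\bar w^{(j)}\rangle+s\|g^{(j)}\|_\Sigma\le0,\quad 1\le j\le i.\tag{8}$$
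The constraints place the ellipsoid with center $c$ and shape matrix $s^2\Sigma$ inside the half-spaces found so far. Denote the optimal value by $J_i$, so that $J_0=0$.

We take $\bar w^{(i)}$ to be the center of any feasible pair for $P_{i-1}$ whose value is at most $J_{i-1}+0.01$.

**Lemma 2.** If $g^{(i)}\ne0$ and $P_i$ is feasible, then $J_i>J_{i-1}+1/10$.

*Proof.* See Appendix A. ∎

In the variables $(c,\Sigma^{1/2})$, the program (8) has convex constraints and a strictly convex, coercive objective. Let $V$ be the span of $g^{(1)},\dots,g^{(i)}$. The program is invariant under reflection in $w_0+V$. Its unique solution therefore has $c-w_0\in V$ and a block-diagonal $\Sigma$, whose unconstrained block on $V^\perp$ is the identity. Thus (8) can be solved with $O(i^2)$ unknowns, whatever the values of $p$ and $N$.

### B. Convergence Criterion

The algorithm stops when
$$\min_{\lambda}\ \max_{z\in\mathcal B}\ \sum_{j=1}^i\lambda_j\langle g^{(j)},\,w^{(j)}-z\rangle\le\frac{\beta\epsilon}2,\tag{9}$$
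where $\lambda$ ranges over probability vectors. The inner maximum equals
$$\sum_j\lambda_j\langle g^{(j)},w^{(j)}-w_0\rangle+\sqrt2\,\Big\|\sum_j\lambda_jg^{(j)}\Big\|,$$
so testing (9) is a convex program in $i$ unknowns. By (6) and the convexity of $\Gamma(\cdot,z)$, the returned point satisfies (3).

### C. Adaptive Step Size and Restart

The outer loop of Algorithm 1 is a backtracking search. It starts with a very large step, and after an unsuccessful run it halves the step and doubles the budget. A step size is therefore judged over a whole run instead of a single iteration.

Under (A), we call Algorithm 1 in stages and shrink the dual radius between them. Given a target accuracy $\epsilon$ and a bound $\bar\sigma\ge\sigma_1$, set
$$\delta=\frac1R\sqrt{\frac{\epsilon}{32L}},\qquad\theta_0=\max\Big\{1,\frac{\bar\sigma}{16\delta}\Big\},\qquad v_0=\nabla\ell(\Phi x_0).\tag{10}$$
Stage $t=0,1,\dots$ calls Algorithm 1 with anchor $(x_0,v_t)$, primal radius $R$, and dual radius and tolerance
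$$\rho_t=32LR\delta\theta_t,\qquad\epsilon_t=\epsilon\,\theta_t^{3/2}.\tag{11}$$
If $\theta_t=1$, we output $\hat x$. Otherwise we continue with
$$v_{t+1}=\hat v,\qquad\theta_{t+1}=\max\{1,\theta_t^{3/4}/2\}.$$
We call this the *restarted algorithm*. Since $\epsilon_t\ge\epsilon$, the fixed proximal tolerance $\epsilon/2$ is sufficient throughout.

## IV. Convergence Analysis

We first bound the cost of one call to Algorithm 1.

**Theorem 1 (Convergence of the Primal-Dual Gap).** *Let $r$ and $\ell$ be proper, closed and convex. Algorithm 1 is well defined and returns a pair satisfying (3) after at most*
$$1+160\,K\Big(\frac{\epsilon}{R\rho}\Big)$$
*iterations in total.*

*Proof.* Put $\delta=\epsilon/(R\rho)$. Consider a run with budget $n$ in which (9) fails at iteration $i$. By the minimax theorem, there is a point $z\in\mathcal B$ with
$$\langle g^{(j)},w^{(j)}-z\rangle>\beta\epsilon/2=s^2/2\qquad\text{for all }j\le i.$$
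In particular, every $g^{(j)}$ is nonzero. By (7),
$$\langle g^{(j)},\bar w^{(j)}-z\rangle>\|d^{(j)}\|^2+\frac{s^2}2\ge\sqrt2\,s\|d^{(j)}\|.\tag{12}$$

We now fit an ellipsoid around $z$. Let $\Sigma_\star$ be obtained from $S^TS$ by replacing each eigenvalue $\mu$ with $\min\{1,\,2/(1+\beta^2\mu)\}$. Then
$$\Sigma_\star\preceq I,\qquad\Sigma_\star\preceq2(I+\beta^2S^TS)^{-1}.$$
Skew-symmetry gives $I+\beta^2S^TS=(I-\beta S)(I-\beta S)^T$, so (5b) implies
$$\|g^{(j)}\|_{\Sigma_\star}^2\le2\|d^{(j)}\|^2.\tag{13}$$
By (12) and (13), the pair $(z,\Sigma_\star)$ is feasible for $P_i$. The next query point therefore exists, and the algorithm is well defined.

The nonzero eigenvalues of $S^TS$ are the nonzero numbers $(R\rho\sigma_j)^2$, each taken twice, and $\beta R\rho=20/(n\delta)$. Lemma 2 now gives
$$\frac i{10}<J_i\le J(z,\Sigma_\star)\le\frac1{s^2}+\sum_j\ln_+\frac{1+(\beta R\rho\sigma_j)^2}2\le\frac n{20}+2H\Big(\frac{n\delta}{20}\Big).$$
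Taking $i=n$, we see that a run can be unsuccessful only if $H(n\delta/20)>n/40$.

Let $\tau$ attain the minimum in (2). If $n\ge40K(\delta)$, then $n\delta/20\ge\tau$, and hence $H(n\delta/20)\le H(\tau)\le n/40$. Such a run succeeds. The last budget $n$ is thus at most $\max\{1,80K(\delta)\}$, and the budgets sum to $2n-1$. ∎

Inequality (13) is the reason that large steps are possible. The normal $g^{(j)}$ can be much longer than the displacement $d^{(j)}$, but only along the leading singular vectors. An ellipsoid that is thin in those directions still fits, and thinness costs only a logarithm. The algorithm never has to compute these vectors.

**Theorem 2 (Convergence of the Objective Function).** *Assume (A), and define $\delta$ and $\theta_0$ by (10). The restarted algorithm returns $\hat x$ with $f(\hat x)-f^\star\le\epsilon$ after $M\le2+4\ln(1+\ln\theta_0)$ stages. For every $\tau>0$, its total number of iterations is at most*
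$$800\,\frac\tau\delta+M\big(1+160H(\tau)\big).\tag{14}$$
*If $\sigma_j\le\bar\sigma j^{-a}$ for all $j$ and some $a\ge0$, the total is also at most*
$$1+805(1+a)^2\Big(\frac{32L\bar\sigma^2R^2}{\epsilon}\Big)^{1/(2+2a)}.\tag{15}$$

*Proof.* See Appendix B. ∎

The bound (15) corresponds to an error of $O(L\bar\sigma^2R^2k^{-2-2a})$ with $k$ iterations, where the constant depends only on $a$. The algorithm does not need to know $a$. For $a=0$ we recover the order of FISTA.

**Remark 1 (Strong Convexity).** Suppose also that $r$ is $\mu$-strongly convex. Let $v^\star=\nabla\ell(\Phi x^\star)$ and assume $\|v_0-v^\star\|\le\rho:=R\sqrt{\mu L}$. At $(x^\star,v^\star)$, the left-hand side of (3) is at least
$$\frac\mu2\|\hat x-x^\star\|^2+\frac1{2L}\|\hat v-v^\star\|^2.$$
One call with $\epsilon=\mu R^2/8$ therefore halves both radii. By Theorem 1, for any $m$ with $\sigma_{m+1}>0$, this call takes
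$$O\Big(1+\sigma_{m+1}\sqrt{L/\mu}+\sum_{j\le m}\ln\frac{\sigma_j}{\sigma_{m+1}}\Big)$$
iterations. As with conjugate gradients, outlying singular values drop out of the condition number.

### A. Lower Bounds

Fix $\Phi$, $R$, $x_0=0$ and $\ell=\frac12\|\cdot\|^2$. A *$k$-call method* is any deterministic procedure that knows these data and learns about $r$ through at most $k$ adaptively chosen queries $(q,\beta)$, with $\beta>0$. A query returns the exact point $\operatorname{prox}_{\beta r}(q)$ and the value of $r$ there. All other computations are free, including those with $\Phi$. The method outputs an arbitrary point $\hat x$.

We call $r$ *admissible* if $f$ has a minimizer of norm at most $R$.

**Theorem 3 (Necessary Number of Proximal Calls).** *Let $k\ge1$ and $\dim\ker\Phi\ge2k+2$. For every $k$-call method, the following hold.*

*(a) There is an admissible $r$, the indicator of an affine set, for which*
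$$f(\hat x)-f^\star\ge\frac{\sigma_{2k+2}^2R^2}{8k(k+1)}.$$

*(b) For each $1\le m\le2k+2$, there is an admissible polyhedral $r$ for which*
$$f(\hat x)-f^\star\ge2^{-51}k^{-6}\,2^{-24k/m}\sigma_m^2R^2 .$$

*Proof.* See Appendix C. ∎

When $\sigma_{2k+2}$ is of order $k^{-a}$, part (a) matches (15) up to a constant. Part (b) shows that large singular values must be paid for as well. Together they apply to every spectrum.

**Corollary 1.** *Let $k\ge1$ and $\dim\ker\Phi\ge2k+2$. Suppose that some $k$-call method attains error $\epsilon$ for every admissible $r$. Then the restarted algorithm with $\bar\sigma=\sigma_1$ does so in $O(k\ln^2(k+1))$ iterations, with an absolute constant.*

*Proof.* Here $\epsilon=32R^2\delta^2$. Part (a) gives $\sigma_{2k+2}\le\tau:=16(k+1)\delta$. Part (b) gives
$$\sigma_m/\delta\le2^{28}k^32^{12k/m}\qquad\text{for }m\le2k+2.$$
Hence
$$H(\tau)\le\sum_{m=1}^{2k+1}\ln\big(2^{28}k^32^{12k/m}\big)=O(k\ln(k+1)).$$
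The case $m=1$ shows that $\ln\theta_0=O(k)$, so $M=O(\ln(k+1))$. Substitute these bounds into (14). ∎

In this setting, having the full singular value decomposition of $\Phi$ for free saves at most a polylogarithmic factor in proximal calls. The lower bounds are worst cases over $r$. They do not exclude faster methods for a particular regularizer.

### B. Relationship with PNPG and Cutting-Plane Methods

Let $\sigma_j$ be of order $j^{-a}$ with $a>0$. The guarantees for FISTA and PNPG require on the order of $\delta^{-1}$ iterations. Nesting an accelerated method inside an $m$-dimensional cutting-plane method, as in [13], multiplies the two costs. Up to logarithms, the product is $m(1+\sigma_{m+1}/\delta)$, whose minimum over $m$ is of order $\min\{\delta^{-1},\delta^{-1/a}\}$. Theorem 2 gives $\delta^{-1/(1+a)}$, which is of smaller order for every $a>0$.

The proximal errors in [1] are weighted by the momentum parameters and summed over the iterations. Here they are only averaged, so they do not accumulate.

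These gains have a cost. Iteration $i$ stores $O(i)$ vectors and performs $O(i(p+N))$ further operations, besides solving (8) and (9). The large step size may also make an inner proximal solver slower. Our constants are large and have not been optimized, and we make no claim about running time relative to PNPG.

## V. Examples

We evaluate Theorem 2 for two families of operators. Restricting an operator to a pixel subspace and projecting its output onto detector bins does not increase its singular values. In orthonormal coordinates, the bounds below are therefore independent of the resolution for given $L$ and $R$.

### A. Planar Tomography

The Radon transform on the unit disk, with output weight $(1-t^2)^{-1/2}$, has singular values $\sqrt{4\pi/(m+1)}$ with multiplicity $m+1$, for $m\ge0$ [22, Sec. IV.3]. An index $j$ in the $m$th group satisfies $j\le(m+1)^2$, so
$$\sigma_j\le\sqrt{4\pi}\,j^{-1/4}.$$
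Removing the weight can only decrease the singular values. Bounded attenuation and detector-efficiency factors affect only the constant.

Theorem 2 thus gives $O(\epsilon^{-2/5})$ iterations, or the rate $k^{-5/2}$. This covers the emission tomography model used in [1]: Poisson counts with positive background, a TV or wavelet penalty, and a nonnegativity constraint.

### B. Deconvolution

Consider periodic convolution in $d$ dimensions. If the Fourier coefficients of the kernel are $O((1+|\xi|)^{-b})$, then $a=b/d$ and the rate is $k^{-2-2b/d}$.

For a Gaussian kernel, $H(\tau)=O(\ln^{1+d/2}(1/\tau))$ as $\tau\to0$. Taking $\tau=\delta$ in (14) gives
$$O\big(\ln^{1+d/2}(1/\delta)\,\ln\ln(1/\delta)\big)$$
iterations. For sparse spikes of bounded total mass on a grid of $p$ cells, $R=O(\sqrt p)$, so the count is polylogarithmic in $p/\epsilon$. No separation condition on the spikes is required. By comparison, fixed-step proximal-gradient methods have only polynomial rates in the continuum limit [23].

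## VI. Conclusion

For smooth convex data terms and polynomially decaying singular values, the conjugate-gradient exponent can be attained with any closed convex regularizer, even when its proximal mapping is inexact and every call is counted. For matrices with a large enough null space, the exponent is optimal among deterministic methods. For the same matrices and the Gaussian model, the singular values determine the deterministic complexity up to a polylogarithmic factor. It remains open whether these rates can be reached with limited memory, and whether randomization can improve them.

## Appendix A: Proof of Lemma 2

After translating and rescaling the centers, we may take $w_0=0$ and $s=1$. Each constraint then has the form $\langle g,c\rangle+\|g\|_\Sigma\le b$.

Let $(c,\Sigma)$ be the pair that defines $\bar w^{(i)}$, and let $(c',\Sigma')$ solve $P_i$. Both are feasible for $P_{i-1}$. Let $\bar J$ be the average of their objective values. We will construct a feasible pair for $P_{i-1}$ with value at most $\bar J-\frac12\ln\frac98$. It follows that
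$$J_{i-1}\le\tfrac12(J_{i-1}+0.01+J_i)-\tfrac12\ln\tfrac98,$$
which proves the lemma because $\ln\frac98>0.11$.

Write $\Sigma=AA^T$ and $\Sigma'=AD^2A^T$, with $A$ invertible and $D$ diagonal and positive. Put
$$\bar c=\frac{c+c'}2,\qquad e=\frac{c'-c}2,\qquad\kappa=\frac{\|g^{(i)}\|_{\Sigma'}}{\|g^{(i)}\|_\Sigma}.$$
We will use the identity $\|\bar c\|^2+\|e\|^2=\frac12(\|c\|^2+\|c'\|^2)$.

*Case 1: $\kappa\le1/2$.* Some diagonal entry of $D$ is at most $1/2$. Let $\Sigma_1=A\big(\frac{I+D}2\big)^2A^T$. The triangle inequality gives
$$\|g\|_{\Sigma_1}\le\tfrac12(\|g\|_\Sigma+\|g\|_{\Sigma'})$$
for all $g$, so $(\bar c,\Sigma_1)$ is feasible. Since $\Sigma_1\preceq\frac12(\Sigma+\Sigma')$,
$$J(\bar c,\Sigma_1)\le\bar J-\frac12\sum_j\ln\frac{(1+D_{jj})^2}{4D_{jj}}.$$
Every summand is nonnegative, and one with $D_{jj}\le1/2$ is at least $\ln\frac98$.

*Case 2: $\kappa>1/2$.* Let $W=ADA^T$ and $\Sigma_2=W+ee^T$. By the Cauchy–Schwarz inequality,
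$$\|g\|_W^2\le\|g\|_\Sigma\|g\|_{\Sigma'}\quad\text{for all }g.\tag{A1}$$
For a constraint $(g,b)$ of $P_{i-1}$, put $b'=b-\langle g,\bar c\rangle$. Feasibility of the two original pairs says that
$$\|g\|_\Sigma\le b'+\langle g,e\rangle,\qquad\|g\|_{\Sigma'}\le b'-\langle g,e\rangle.$$
Adding these inequalities gives $b'\ge0$. Multiplying them and using (A1) gives
$$\|g\|_{\Sigma_2}^2=\|g\|_W^2+\langle g,e\rangle^2\le b'^2.$$
Hence $(\bar c,\Sigma_2)$ is feasible.

We have $W\preceq\frac12(\Sigma+\Sigma')$ and $\det W=(\det\Sigma\det\Sigma')^{1/2}$. With the identity for $\|\bar c\|^2+\|e\|^2$ and the matrix determinant lemma, this yields
$$J(\bar c,\Sigma_2)\le\bar J-\tfrac12\ln(1+e^TW^{-1}e).$$
The boundary of the new half-space passes through $c$, so $|\langle g^{(i)},e\rangle|\ge\frac12\|g^{(i)}\|_{\Sigma'}$. Using (A1) once more,
$$e^TW^{-1}e\ge\frac{\langle g^{(i)},e\rangle^2}{\|g^{(i)}\|_W^2}\ge\frac\kappa4>\frac18 .$$
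This completes the proof. ∎

## Appendix B: Proof of Theorem 2

Let $v^\star=\nabla\ell(\Phi x^\star)$. Optimality gives $-\Phi^Tv^\star\in\partial r(x^\star)$, and $\ell^*$ is $(1/L)$-strongly convex. Thus, for all $x$ and $v$,
$$\Lambda(x,v^\star)\ge f^\star\ge\Lambda(x^\star,v)+\frac{\|v-v^\star\|^2}{2L}.\tag{B1}$$

**Lemma 3.** If $\|v_t-v^\star\|\le\rho_t/2$, the output of stage $t$ satisfies
$$\|\hat v-v^\star\|^2\le2L\epsilon_t,\qquad f(\hat x)-f^\star\le\epsilon_t.$$

*Proof.* Put $\chi(v)=\Lambda(\hat x,v)-f^\star$. By (3) with $x=x^\star$ and by (B1),
$$\chi(v)\le\epsilon_t-\frac{\|\hat v-v^\star\|^2}{2L}\quad\text{whenever }\|v-v^\star\|\le\rho_t/2.\tag{B2}$$
Since $\chi(v^\star)\ge0$, the first claim follows.

The function $\chi$ is $(1/L)$-strongly concave and attains its maximum $f(\hat x)-f^\star$ at $v^\circ=\nabla\ell(\Phi\hat x)$. Suppose that $\|v^\circ-v^\star\|>\rho_t/2$. Let $v'$ be the point of the segment $[v^\star,v^\circ]$ at distance $\rho_t/2$ from $v^\star$. By concavity, $v'$ maximizes $\chi$ on $[v^\star,v']$. Strong concavity then gives
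$$\chi(v')\ge\chi(v^\star)+\frac{\rho_t^2}{8L}\ge4\epsilon\theta_t^2>\epsilon_t,$$
which contradicts (B2). Hence (B2) applies at $v^\circ$, proving the second claim. ∎

*Accuracy.* Initially, $\|v_0-v^\star\|\le L\bar\sigma R\le\rho_0/2$. If the hypothesis of Lemma 3 holds at stage $t$, then
$$\|v_{t+1}-v^\star\|\le\sqrt{2L\epsilon_t}=8LR\delta\theta_t^{3/4}\le\rho_{t+1}/2.$$
It therefore holds at every stage. The last stage has $\epsilon_t=\epsilon$.

*Number of stages.* As long as $\theta_t>1$,
$$4<4+\log_2\theta_t=(3/4)^t(4+\log_2\theta_0).$$
This forces $t<4\ln(1+\ln\theta_0)$ and gives the bound on $M$.

*Number of iterations.* Since $\epsilon_t/(R\rho_t)=\delta\sqrt{\theta_t}$, Theorem 1 bounds the total by
$$\sum_t\big(1+160K(\delta\sqrt{\theta_t})\big).\tag{B3}$$
The values $\theta_t>1$ decrease by a factor of at least two from one stage to the next. Using $1-2^{-x}\ge x/2$ on $[0,1]$, we obtain for every $a\ge0$
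$$\sum_t\theta_t^{-1/(2+2a)}\le1+\frac1{1-2^{-1/(2+2a)}}\le5(1+a).\tag{B4}$$
Combining (2), (B3), and (B4) with $a=0$ proves (14).

Now assume $\sigma_j\le\bar\sigma j^{-a}$. For any real $m>0$,
$$H(\bar\sigma m^{-a})\le a\sum_{j\ge1}\ln_+\frac mj\le a\int_0^m\ln\frac mx\,dx=am.$$
Choosing $m=(\bar\sigma/\delta')^{1/(1+a)}$ gives
$$K(\delta')\le(1+a)(\bar\sigma/\delta')^{1/(1+a)}\qquad\text{for all }\delta'>0.$$
Every stage but the last has $\delta\sqrt{\theta_t}\le\bar\sigma$, so its additive $1$ in (B3) is absorbed by replacing $160$ with $161$. Applying (B4) proves (15). ∎

## Appendix C: Proof of Theorem 3

Both constructions answer queries as they arrive and fix $r$ at the end. They use the resisting-oracle and coordinate-bisection ideas of Nemirovski and Yudin [5]. Hidden directions were used against proximal oracles in [24].

We may assume that exactly $k$ queries are made and that the singular value in the claimed bound is positive. Let $E$ be the span of the first $m$ right singular vectors, with $m=2k+2$ in part (a). Write $x_E$ for the projection of $x$ onto $E$. Then $E\perp\ker\Phi$ and $\|\Phi x\|\ge\sigma_m\|x_E\|$.

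### I. Proof of Part (a)

Treat the output as query $k+1$. When query $t$ arrives, choose unit vectors $e_t\in E$ and $u_t\in\ker\Phi$ orthogonal to all previously chosen vectors and to the first $t$ query points. Both spaces have dimension at least $2k+2$, so this is possible. Define the orthonormal vectors
$$b_{2t-1}=\frac{u_t+e_t}{\sqrt2},\qquad b_{2t}=\frac{u_t-e_t}{\sqrt2}.$$
With $\alpha=R/\sqrt{2k+2}$, let $r$ be the indicator of
$$C=\Big\{\sum_{j=1}^{2k+2}\xi_jb_j:\ \xi_1=\alpha,\ \ \xi_{2t}=\xi_{2t+1}\ \text{for }1\le t\le k\Big\}.$$

For every step size, the proximal mapping is the projection onto $C$. It discards the component outside the span of the $b_j$, sets $\xi_1=\alpha$, and averages each pair $(\xi_{2t},\xi_{2t+1})$. Query $t$ has $\xi_j=0$ for $j\ge2t-1$. Its answer therefore depends only on $b_1,\dots,b_{2t-1}$, which have already been chosen.

The point $\alpha\sum_jb_j$ lies in $C\cap\ker\Phi$ and has norm $R$. Thus $r$ is admissible and $f^\star=0$.

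If $\hat x\notin C$, the error is infinite. Otherwise its coordinates satisfy $\xi_{2k}=\xi_{2k+1}=0$, and telescoping gives
$$\sum_{t=1}^k\langle\hat x,e_t\rangle=\frac1{\sqrt2}\sum_{t=1}^k(\xi_{2t-1}-\xi_{2t})=\frac\alpha{\sqrt2}.$$
Hence $\|\hat x_E\|^2\ge\alpha^2/(2k)$ and $f(\hat x)\ge\sigma_{2k+2}^2\alpha^2/(4k)$, as claimed. ∎

### II. Proof of Part (b)

Replacing $r(x)$ by $c^2r(x/c)$ multiplies distances by $c$ and errors by $c^2$, and gives an equivalent oracle. We may therefore take $R^2=k+2$. Identify $E$ with $\mathbb R^m$ and set
$$h=8^{-\lceil k/m\rceil},\qquad\omega=\frac{h^2}{256k^2},\qquad\gamma=\frac{\omega h^2}8,\qquad\lambda=\frac{\gamma\sigma_m^2}m.$$

**1) A bisection game on $E$.** Each coordinate $i$ has a center $z_i$, initially $0$, and a width $h_i$, initially $1$. Let $U(\xi)$ be the maximum, over all $i$ and all signs $\varsigma=\pm1$, of the affine functions
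$$h_i\big(\varsigma(\xi_i-z_i)+h_i/4\big)\quad\text{(near)},\qquad2h_i\big(\varsigma(\xi_i-z_i)-h_i\big)\quad\text{(far)}.$$
In round $t=1,\dots,k$, a point $\xi$ is presented. Let $U_t$ denote the current function $U$, and choose one of its affine pieces $a_t$ with $a_t(\xi)=U_t(\xi)$. If $a_t$ is a near piece with indices $(i,\varsigma)$, update
$$z_i\leftarrow z_i-\varsigma h_i/2,\qquad\text{then}\qquad h_i\leftarrow h_i/8.$$
Otherwise change nothing. The game has four properties.

*(i) $U_{t+1}\le U_t$.* In terms of the old $z_i$ and $h_i$, every updated piece is at most
$$\tfrac{h_i}8\big(2|\xi_i-z_i|+\tfrac{33}{32}h_i\big)\le h_i\big(|\xi_i-z_i|+\tfrac{h_i}4\big).$$

*(ii) All widths remain at least $h$.* An active near piece dominates the far piece of the same sign, so its value is at most $\frac52h_i^2$. Also $U_t\ge h_j^2/4$ for every $j$. Thus $h_j^2\le10h_i^2$, which forces $h_j\le h_i$ because the widths are powers of $8$. Only a largest width is ever reduced, so no width is reduced more than $\lceil k/m\rceil$ times.

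*(iii) The final center $z^\star$ satisfies $a_t(z^\star)\le-h^2/8$ for all $t$.* From any state, $z_i$ moves by at most $4h_i/7$ in all remaining rounds. A far piece therefore has value at most $-\frac67h_i^2$ at $z^\star$. A selected near piece has value at most $(-\frac12+\frac1{14}+\frac14)h_i^2=-\frac5{28}h_i^2$. The same estimate shows that $\|z\|_\infty\le1$ throughout.

*(iv) Each $a_t$ is $2$-Lipschitz, and for all $\xi$,*
$$|a_t(\xi)|\le4(1+\|\xi\|_\infty),\qquad U_t(\xi)\ge\tfrac{h^2}8(1+\|\xi\|_\infty).$$
These follow from $h\le h_i\le1$, $\|z\|_\infty\le1$, and $U_t(\xi)\ge h(\|\xi-z\|_\infty+h/4)$.

**2) The regularizer.** Define affine functions on $E$ by
$$A_0=-\omega,\qquad A_t=(k+1-t)\,\omega\,a_t\quad(1\le t\le k),\qquad A_{k+1}=0.$$
For orthonormal vectors $u_1,\dots,u_{k+1}\in\ker\Phi$, to be chosen below, let
$$\varphi_t(\nu)=A_t(\nu_E)+\langle u_1+\dots+u_t,\,\nu\rangle,\qquad F_t=\max_{0\le j\le t}\varphi_j,\qquad r=\lambda F_{k+1}^*.$$
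The domain of $r$ is the convex hull of the gradients of the $\varphi_t$. Each has squared norm at most $(2k\omega)^2+k+1\le R^2$, so $r$ is polyhedral and admissible.

By Moreau's identity, a proximal query amounts to asking for the minimizer $\nu$ of
$$F_{k+1}(\nu)+\tfrac b2\|\nu-q\|^2$$
for some $b>0$ and $q$. The returned point is $x=b(q-\nu)$, and $r(x)=\lambda(\langle x,\nu\rangle-F_{k+1}(\nu))$. It is therefore enough to specify $\nu$ and $F_{k+1}(\nu)$.

For the $t$th query $(q,b)$, write $Q_j=F_j+\frac b2\|\cdot-q\|^2$ and proceed as follows.

- Let $\nu^\circ$ minimize $Q_{t-1}$. Present $\xi=\nu_E^\circ$ to the game, which determines $A_t$.
- Choose $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to the first $t$ query points.
- Answer with the minimizer $\nu^t$ of $Q_t$ and the value $F_t(\nu^t)$.

Finally, choose $u_{k+1}$ orthogonal to $u_1,\dots,u_k$, to all query points, and to $\hat x$. This is possible because $\dim\ker\Phi\ge2k+2$.

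**3) The answers agree with the final $r$.** Fix $t$ and put $B=1+\|\xi\|_\infty$. By (iv),
$$\Delta:=\max\{0,\,A_t(\xi)-A_{t-1}(\xi)\}\le8k\omega B.$$
The vector $q-\nu^\circ$ lies in the span of $E$ and $u_1,\dots,u_{t-1}$, so $u_t$ is orthogonal to both $q$ and $\nu^\circ$. At $\nu'=\nu^\circ-\Delta u_t$, the old pieces have the same values as at $\nu^\circ$, and $\varphi_t(\nu')\le\varphi_{t-1}(\nu')$. Therefore
$$Q_{t-1}(\nu^t)\le Q_t(\nu^t)\le Q_t(\nu')=Q_{t-1}(\nu^\circ)+\tfrac b2\Delta^2.$$
Strong convexity of $Q_{t-1}$ gives $\|\nu^t-\nu^\circ\|\le\Delta$.

For $j>t$, properties (i) and (iv) give
$$A_t(\xi)-A_j(\xi)\ge\omega U_t(\xi)\ge\omega h^2B/8.$$
The function $A_t-A_j$ is $4k\omega$-Lipschitz, so
$$A_t(\nu_E^t)-A_j(\nu_E^t)\ge\omega B\big(h^2/8-32k^2\omega\big)=0.$$
Moreover, $\nu^t$ lies in the span of $q$, $E$ and $u_1,\dots,u_t$, and so is orthogonal to every later $u_j$. It follows that $\varphi_j(\nu^t)\le\varphi_t(\nu^t)$ for all $j>t$. Thus $F_{k+1}\ge F_t$ with equality at $\nu^t$. Hence $\nu^t$ minimizes $Q_{k+1}$, and the reported value is correct.

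**4) The error.** Let $x^\circ=u_1+\dots+u_{k+1}$. Since $F_{k+1}\ge\langle x^\circ,\cdot\rangle$, we have $r(x^\circ)\le0$. Also $\Phi x^\circ=0$, so $f^\star\le0$.

By (iii), the point $\nu=z^\star-\gamma u_{k+1}$ satisfies $F_{k+1}(\nu)\le-\gamma$. Since $\hat x\perp u_{k+1}$, the Fenchel inequality gives $r(\hat x)\ge\lambda(\langle z^\star,\hat x_E\rangle+\gamma)$. Using $\|z^\star\|^2\le m$,
$$f(\hat x)\ge\frac{\sigma_m^2}2\|\hat x_E\|^2+\lambda\langle z^\star,\hat x_E\rangle+\lambda\gamma\ge\lambda\gamma-\frac{\lambda^2m}{2\sigma_m^2}=\frac{h^8\sigma_m^2R^2}{2^{23}\,m\,k^4(k+2)}.$$
Finally, $m(k+2)\le16k^2$ and $h^8\ge2^{-24}2^{-24k/m}$, which proves (b). ∎
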